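\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\let\epsilon=\varepsilon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dem}{dem}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\mst}{mst}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Approximating Routing Capacity Regions:\\
Linear Edge Distances Suffice in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The routing capacity region of a network with multiple multicast sessions is cut out by the inequalities of the Japanese theorem, one for each assignment of integer distances to the edges. An exact description can require exponentially large distances. We prove that in every undirected network on $n$ vertices, with arbitrary edge capacities and sessions, distances at most $n\,2^{O(1/\epsilon)}$ describe the region to within a factor $1+\epsilon$, for $0<\epsilon\le1$. For small $\epsilon$ and $n\ge1/\epsilon$, distances of size $n^{1-O(\epsilon)}2^{\Omega(1/\epsilon)}$ are necessary in the worst case, even for unicast sessions. For directed networks with multicast sessions and fixed $\epsilon$, the worst-case requirement is $n^{1+1/\epsilon+o(1)}$. Finally, for fixed $0<c\le1$ and large $n$, distances at most $n^c$ lose a factor $\Theta(1/c)$ in the worst undirected network, again even for unicast sessions.
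\end{abstract}

\section{Introduction}

Most communication networks deliver messages by copying and forwarding them. The rates attainable in this way form the routing capacity region, which is the benchmark for network coding \citep{ACLY}. We study how simple a system of inequalities for this region can be when the network carries an arbitrary collection of multicast sessions.

The ``Japanese theorem'' of \citet{Iri} and \citet{OK} describes the region for unicast sessions, and \citet{YSKCF} extend it to multicast sessions. It supplies one inequality for every assignment of nonnegative integer distances to the edges. The size of these distances matters. For two families of traffic patterns on undirected rings, \citet{YSKCF} show that the distances $0$ and $1$ are enough, and this reduction is a step in their proof that routing is as good as coding for those patterns.

The paper \citet{KY} asks how large the distances must be in general. For a network with edge set $E$ it gives the upper bound $2^{O(|E|^3)}$, and it shows that distances exponential in $|E|$ cannot be eliminated even on a ring. It then examines random distance functions on rings and suggests that the inequalities which really matter have polynomially bounded distances. The method there replaces one distance function by another with the same shortest trees. Later work exposes the limits of such replacements: \citet{BBW} show that exponential weights can be needed even to preserve shortest paths approximately, and \citet{WW} prove this for integer weights in acyclic graphs.

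At the other extreme, cuts describe the unicast region of an undirected network on $n$ vertices to within a factor $O(\log n)$, and this is tight \citep{LR,LLR,AR}. The usual scaling and rounding of weights (see, e.g., \citealp{KS}) reaches the factor $1+\epsilon$ with distances of about $n^{1+1/\epsilon}$, as we verify in Section~\ref{sec:dir}. That argument gives no single polynomial bound for which the loss tends to zero.

Our main result is that in undirected networks a linear bound achieves every fixed accuracy. For all capacities and all multicast sessions, a rate-tuple that satisfies the inequalities with distances at most
\[
110\,n\exp(4.5/\epsilon)
\]
becomes routable when it is divided by $1+\epsilon$. Hence any bound that grows faster than $n$ describes the region to within a factor $1+o(1)$. This establishes an approximate form of the suggestion of \citet{KY} for every undirected network. Instead of replacing a given inequality by a single simpler one, we derive it, up to a small loss, as a sum of many.

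We complement this with three results.
\begin{itemize}
\item For $\epsilon\le1/67$ and $n\ge1/\epsilon$, some undirected unicast networks need distances $\Omega(n^{1-O(\epsilon)}2^{\Omega(1/\epsilon)})$. So no exponent below $1$ works for all $\epsilon$, and the dependence on $1/\epsilon$ must be exponential. The answer is $n\,2^{\Theta(1/\epsilon)}$ when $\epsilon$ lies between $1/n$ and a small multiple of $1/\sqrt{\log n}$. For fixed $\epsilon$, a factor $n^{O(\epsilon)}$ remains between our bounds.
\item For directed networks with multicast sessions and fixed $\epsilon>0$, the worst-case answer is $n^{1+1/\epsilon+o(1)}$. Thus no single polynomial bound gives a vanishing loss there.
\item For fixed $0<c\le1$ and large $n$, distances at most $n^c$ lose a factor $\Theta(1/c)$ in the worst undirected network. The lower bound holds for ordinary multicommodity flows.
\end{itemize}

Section 2 sets up the problem. Section 3 proves the main theorem, the corresponding lower bound and the result for directed networks. Section 4 treats sublinear distances.

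\section{Routing Capacity Regions and Bounded Distances}

\subsection{Preliminaries}

A network consists of a graph $G(V,E)$, whose edges are all undirected or all directed, capacities $C_e\ge0$, and a finite set of sessions. A session $M$ has a source and a nonempty set of destinations reachable from it. Together these are its \emph{terminals}. A \emph{tree of $M$} is a subtree of $G$ that connects the source to all destinations. A nonnegative rate-tuple $(R_M)$ is \emph{feasible} if each $R_M$ can be divided among the trees of $M$ so that the trees through any edge $e$ carry at most $C_e$ in total. The feasible rate-tuples form the routing capacity region $P$.

A \emph{distance function} is a map $f:E\to[0,\infty)$. We write $f(T)=\sum_{e\in T}f(e)$, we let $\ell_f(M)$ be the least value of $f(T)$ over the trees of $M$, and we let $d_f$ be the shortest-path distance. When the rates are understood, put
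\[
\dem(f)=\sum_M\ell_f(M)R_M,\qquad \capa(f)=\sum_{e\in E}f(e)C_e .
\]

\begin{theorem}[\citealp{Iri,OK,YSKCF}]\label{thm:jap}
A nonnegative rate-tuple is feasible if and only if $\dem(f)\le\capa(f)$ for every integer-valued distance function $f$.
\end{theorem}

By scaling and continuity, one may equally use all real distance functions, or all strictly positive ones.

For an integer $K\ge1$, call $g$ \emph{$K$-bounded} if its values lie in $\{0,1,\dots,K\}$. Let $P_K\supseteq P$ be the set of nonnegative rate-tuples that satisfy $\dem(g)\le\capa(g)$ for every $K$-bounded $g$. The \emph{gap} of the network is
\[
\gamma_K=\inf\{\gamma\ge1:\ P_K\subseteq\gamma P\}.
\]
For $n\ge2$, let $\kappa(n,\epsilon)$ be the least $K$ such that $\gamma_K\le1+\epsilon$ for every undirected network with at most $n$ vertices. Define $\vec\kappa(n,\epsilon)$ in the same way for directed networks.

\subsection{Combining Inequalities}

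\begin{lemma}\label{lem:basic}
Fix a network and let $\alpha\ge\beta>0$.
\begin{enumerate}
\item Suppose that for every strictly positive $f$ there are weights $\mu_g\ge0$ on the $K$-bounded functions with $\sum_g\mu_g\,g\le\alpha f$ and $\sum_g\mu_g\ell_g(M)\ge\beta\ell_f(M)$ for all $M$. Then $\gamma_K\le\alpha/\beta$.
\item Suppose that a rate-tuple satisfies $\dem(g)\le\beta\capa(g)$ for every $K$-bounded $g$. Then $\gamma_K\ge\dem(f)/(\beta\capa(f))$ for every $f$ with $\capa(f)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case every rate-tuple in $P_K$ satisfies
\[
\beta\dem(f)\le\sum_g\mu_g\dem(g)\le\sum_g\mu_g\capa(g)\le\alpha\capa(f).
\]
In the second case the rate-tuple divided by $\beta$ lies in $P_K$. Both claims now follow from Theorem~\ref{thm:jap}.
\end{proof}

Our undirected lower bounds use two devices. The first is an \emph{apex}, an extra vertex joined to every other vertex by an edge of capacity zero. In a network with an apex, $d_g$ takes values in $\{0,\dots,2K\}$ whenever $g$ is $K$-bounded. The function $f$ in Lemma~\ref{lem:basic}(2) will always be so large on the apex edges that no shortest path uses them. These edges may also be given small positive capacities, at an arbitrarily small loss in the bound.

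The second device is an entropy inequality.

\begin{lemma}\label{lem:ent}
Let $D>0$ and $\psi_D(t)=t\log_2(3D/t)$, with $\psi_D(0)=0$. If $a,b,c\ge0$ and $c\le a+b\le D$, then
\[
\psi_D(a)+\psi_D(b)-\psi_D(c)\ge2\min\{a,b\}.
\]
Moreover, $0\le\psi_D(t)\le t\log_2(3D)$ for every integer $t\in[0,D]$.
\end{lemma}

\begin{proof}
We may assume $a+b>0$. Since $\psi_D$ increases on $[0,D]$, the left side is at least $\psi_D(a)+\psi_D(b)-\psi_D(a+b)=(a+b)h_2(a/(a+b))$, where $h_2$ is the binary entropy. By concavity, $h_2(p)\ge2\min\{p,1-p\}$. The last assertion is immediate.
\end{proof}

\section{On the Complexity of Nearly Exact Descriptions}

\subsection{Linear Distances Suffice in Undirected Networks}

\begin{theorem}\label{thm:main}
Consider an undirected network with at most $n$ vertices, arbitrary capacities and arbitrary multicast sessions. If $\ln(K/2n)>4$, then
\[
\gamma_K\le1+\frac{4.5}{\ln(K/2n)-4}.
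\]
Consequently $\kappa(n,\epsilon)\le110\,n\exp(4.5/\epsilon)$ for every $\epsilon>0$.
\end{theorem}

An example explains the difficulty. Suppose we measure $f$ in units of $s$, round down, truncate at $K$, and sum over all scales $s$. Each edge is then counted on about $\log K$ scales. Now take a session that can use either one edge of length $1$ or a path of $n$ edges of length $1/n$. It is counted only when the long edge is not truncated and the short edges are not rounded to zero, which happens on about $\log K-\log n$ scales. To avoid this loss we let the scale at each vertex depend on the number of vertices near it.

Fix a strictly positive $f$. We shorten the edges in continuous time $t\ge0$, starting from $r_0=f$. An edge is \emph{exhausted} at time $t$ if $r_t(e)=0$, and \emph{live} otherwise. The \emph{clusters} are the components of the graph on $V$ formed by the exhausted edges. Let $w_t(v)$ be the number of vertices in the cluster of $v$, and set
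\begin{equation}\label{eq:process}
y_t(v)=\int_0^tw_\tau(v)\,d\tau,\qquad
r_t(uv)=\max\{0,\ f(uv)-y_t(u)-y_t(v)\}.
\end{equation}
The clusters change only when an edge becomes exhausted, so \eqref{eq:process} defines $r_t$ in finitely many linear pieces. This is moat growing in the style of \citet{GW}, except that a cluster grows at a speed proportional to its size. That rule is borrowed from the ball constructions of \citet{Jer} and \citet{San}.

\begin{lemma}\label{lem:diam}
If $u$ and $v$ lie in the same cluster $A$ at time $t$, then
\[
d_f(u,v)+y_t(u)+y_t(v)\le2|A|t .
\]
\end{lemma}

\begin{proof}
The claim holds at time $0$. While $A$ is unchanged, both sides grow at rate $2|A|$. We process simultaneous mergers one at a time. When $A$ and $B$ merge through an edge $ab$ with $a\in A$ and $b\in B$, we have $f(ab)=y_t(a)+y_t(b)$. For $u\in A$ and $v\in B$, adding the inequalities for the pairs $u,a$ and $b,v$ gives the claim. For the other pairs in $A\cup B$ the right side only increases.
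\end{proof}

For a tree $T$, let $\sigma_t(T)$ be the sum of $w_t(u)+w_t(v)$ over its live edges $uv$. This is the rate at which $r_t(T)$ decreases. The next lemma joins a tree that is cheap before time $t$ to a tree that is cheap after time $t$, and it bounds the cost of the junction by these rates.

\begin{lemma}\label{lem:glue}
For $0<s\le t$ and any two trees $T,T'$ of a session $M$,
\[
\ell_{r_s}(M)\le(r_s-r_t)(T)+2t\,\sigma_t(T)+r_t(T')+2t\,\sigma_t(T').
\]
\end{lemma}

\begin{proof}
Work with the clusters at time $t$, and choose one vertex of each as its hub. Let $F$ consist of
\begin{enumerate}
\item the exhausted edges of $T$;
\item for each endpoint of a live edge of $T$, an $f$-shortest path to its hub;
\item each live edge of $T'$, together with $f$-shortest paths from its endpoints to their hubs.
\end{enumerate}
The first part has $r_s$-length at most $(r_s-r_t)(T)$. For the other parts we use $r_s\le f$ and Lemma~\ref{lem:diam}. The second part has length at most $2t\sigma_t(T)$. A live edge satisfies $f(uv)=r_t(uv)+y_t(u)+y_t(v)$, so the third part has length at most $r_t(T')+2t\sigma_t(T')$.

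It remains to see that $F$ connects the terminals. If $T$ has no live edge, then $T\subseteq F$. Otherwise, from any terminal we can follow exhausted edges of $T$ to an endpoint of a live edge of $T$ without leaving the cluster. So $F$ joins every terminal to its hub. The tree $T'$ is connected and its exhausted edges stay within clusters, so the third part connects the hubs of all clusters that meet $T'$. These include the clusters of all terminals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=K/2n$, and for $s>0$ define
\[
g_s(e)=\left\lceil\frac{r_s(e)-r_{Ls}(e)}{s}\right\rceil .
\]
No edge shrinks faster than at rate $2n$, so $g_s$ is $K$-bounded. A live edge shrinks at rate at least $2$, so $g_s(e)=0$ for $s\ge f(e)/2$.

If $\phi$ is continuous, has finitely many linear pieces and is eventually zero, then
\begin{equation}\label{eq:frullani}
\int_0^\infty\bigl(\phi(s)-\phi(xs)\bigr)\frac{ds}{s}=\phi(0)\ln x\qquad(x\ge1).
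\end{equation}
Applying this to $r_s(e)$ and allowing for the rounding, we get
\begin{equation}\label{eq:edge}
\int_0^\infty g_s(e)\,ds\le\left(\ln L+\tfrac12\right)f(e).
\end{equation}

Next fix a session $M$ and put $\phi(t)=\ell_{r_t}(M)$. This function is nonincreasing and satisfies the hypotheses of \eqref{eq:frullani}. For all but finitely many $t$, a tree $T'$ with $r_t(T')=\phi(t)$ has $\sigma_t(T')=-\phi'(t)$. Fix $s$, choose a tree $T$ of $M$ that is shortest for $r_s-r_{Ls}$, and let $U(x)=(r_s-r_{xs})(T)$. Lemma~\ref{lem:glue} with $t=xs$ gives, for all but finitely many $x\in[1,L]$,
\[
U(x)+2xU'(x)\ge\phi(s)-\phi(xs)+2xs\,\phi'(xs).
\]
The left side equals $2\sqrt x\,(\sqrt x\,U(x))'$. Since $U(1)=0$,
\[
s\,\ell_{g_s}(M)\ge U(L)\ge\frac1{\sqrt L}\int_1^L\frac{\phi(s)-\phi(xs)+2xs\,\phi'(xs)}{2\sqrt x}\,dx .
\]
Divide by $s$ and integrate over $s$. The double integral converges absolutely. By \eqref{eq:frullani} and the identity $\int_0^\infty x\phi'(xs)\,ds=-\phi(0)$,
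\begin{equation}\label{eq:session}
\int_0^\infty\ell_{g_s}(M)\,ds\ge\frac{\phi(0)}{\sqrt L}\int_1^L\frac{\ln x-2}{2\sqrt x}\,dx
=\left(\ln L-4+\frac4{\sqrt L}\right)\ell_f(M).
\end{equation}
For each nonzero $K$-bounded $g$, let $\mu_g$ be the measure of $\{s:g_s=g\}$. By \eqref{eq:edge}, \eqref{eq:session} and Lemma~\ref{lem:basic}(1),
\[
\gamma_K\le\frac{\ln L+\frac12}{\ln L-4}.
\]
Taking $K=\lceil2n\exp(4+4.5/\epsilon)\rceil$ gives the bound on $\kappa$.
\end{proof}

The functions $g_s$ depend only on $G$ and $f$, so one combination serves all capacities and all sessions. On a complete graph, the proof shows that every metric on $n$ points is within a factor $1+\epsilon$ of a nonnegative combination of integer-valued pseudometrics of diameter at most $110\,n\exp(4.5/\epsilon)$.

\subsection{A Lower Bound for Undirected Networks}

\begin{theorem}\label{thm:lower}
For $0<\epsilon\le1/67$ and $n\ge1/\epsilon$,
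\[
\kappa(n,\epsilon)\ge\tfrac1{100}\,n^{1-134\epsilon}\,2^{1/(134\epsilon)} .
\]
This holds even for networks with $O(n)$ edges and only unicast sessions.
\end{theorem}

The building block is the $K_{2,3}$ example of \citet{OS}. Recursive compositions of such graphs are used by \citet{LRag} to bound flow--cut gaps. A \emph{gadget} of weight $\omega$ has two \emph{poles} $p,q$, a \emph{midpoint} $z$ and two further vertices $z',z''$. Each pole is joined to each of $z,z',z''$ by an edge of capacity $4\omega$. There are unicast sessions of rate $3\omega$ for the four pairs $pq$, $zz'$, $zz''$ and $z'z''$.

Given a pseudometric $\rho$, write $\ex(x,y,z)=\rho(x,y)+\rho(y,z)-\rho(x,z)\ge0$. Measure both edges and sessions by $\rho$. The gadget then contributes $\omega\Delta$ to $\capa-\dem$, where
\[
\Delta=\sum_y\ex(p,y,q)+\frac32\sum_{\{y,y'\}}\bigl(\ex(y,p,y')+\ex(y,q,y')\bigr)
\]
and the sums run over the elements and the pairs of $\{z,z',z''\}$. Its contribution to $\capa$ is
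\begin{equation}\label{eq:gcap}
4\omega\sum_y\bigl(\rho(p,q)+\ex(p,y,q)\bigr)\le\omega\bigl(12\rho(p,q)+4\Delta\bigr).
\end{equation}
Put $\delta_y=\rho(p,y)-\rho(q,y)$. Then $\delta_y+\delta_{y'}=\ex(y,p,y')-\ex(y,q,y')$, and $2\delta_z$ is a signed sum of these three expressions. Hence $\ex(p,z,q)+|\delta_z|\le\Delta$, and so
\begin{equation}\label{eq:half}
|2\rho(p,z)-\rho(p,q)|\le\Delta,\qquad|2\rho(z,q)-\rho(p,q)|\le\Delta .
\end{equation}
In words, a nearly tight inequality must split the distance between the poles nearly in half.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S=\lfloor1/(67\epsilon)\rfloor\ge1/(134\epsilon)$, and choose $J$ with $n/8<2^J\le n/4$. The network has an apex and two further parts. Every gadget has its own vertices $z',z''$.

The \emph{chain} has vertices $p,q_0,\dots,q_S$. For $i=S,\dots,1$ it has a gadget of weight $2^{-i}/S$ with poles $p,q_i$ and midpoint $q_{i-1}$.

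The \emph{ladder} has a vertex $v_t$ for each multiple $t$ of $2^{-J}$ in $[0,1]$, where $v_0=p$ and $v_1=q_0$. For each dyadic interval $[t,t']$ of length $2^{-j}$ with $0\le j<J$, it has a gadget of weight $1/J$ with poles $v_t,v_{t'}$ and midpoint $v_{(t+t')/2}$. We also add $1$ to the capacity of each edge $v_tv_{t+2^{-J}}$, and we add $1$ to the rate of the pair $v_0v_1$.

There are $3(S+2^J)\le n$ vertices and $O(n)$ edges. Let $f$ equal $2^{i-1}$ on the edges of the $i$th chain gadget, and $2^{-j-1}$ on those of a ladder gadget of level $j$. In the order listed, each gadget after the first is attached along an existing edge whose length is twice that of its own edges. By induction, $d_f$ restricts to the scaled metric of $K_{2,3}$ on every gadget. Thus $\dem(f)=\capa(f)>0$.

Now suppose that
\begin{equation}\label{eq:Ksmall}
K\le\tfrac1{12}\,2^{S+J(1-1/S)} .
\end{equation}
Let $g$ be $K$-bounded and put $\rho=d_g$. Regarded as a distance function, $\rho$ satisfies $\dem(\rho)=\dem(g)$ and $\capa(\rho)\le\capa(g)$. Write $\Sigma=\capa(\rho)-\dem(\rho)=\Sigma_1+\Sigma_2$, where the two terms come from the chain and the ladder.

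Put $x_i=2^{-i}\rho(p,q_i)$. By \eqref{eq:half},
\begin{equation}\label{eq:tv}
\sum_{i=1}^S|x_i-x_{i-1}|\le S\Sigma_1 .
\end{equation}
Let $A_j$ be the sum of $\rho(v_t,v_{t'})$ over the dyadic intervals of length $2^{-j}$, and let $A=A_J$. Then $x_0=A_0\le A_1\le\dots\le A$, and
\[
\Sigma_2=A-A_0+\frac1J\sum_{\text{ladder}}\Delta .
\]
By \eqref{eq:gcap} and \eqref{eq:tv},
\begin{equation}\label{eq:capbound}
\capa(\rho)\le12(x_0+S\Sigma_1)+4\Sigma_1+13A+4\Sigma_2\le25x_0+17S\Sigma .
\end{equation}

We claim that $A\le2S\Sigma$, and may assume $A>0$. Apply Lemma~\ref{lem:ent} with $D=A$ to each ladder gadget, taking $a$ and $b$ to be the distances from its midpoint to its poles and $c$ the distance between its poles. By \eqref{eq:half}, $2\min\{a,b\}\ge c-\Delta$. The sum over the ladder telescopes, and since $\rho$ is integer-valued we obtain
\[
A\log_2(3A)\ge JA_0-\sum_{\text{ladder}}\Delta=J(A-\Sigma_2).
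\]
If $3A\le2^{J(1-1/S)}$, this gives $A\le S\Sigma_2$. Otherwise \eqref{eq:Ksmall} and $\rho\le2K$ give $A\ge4K2^{-S}\ge2x_S$, so that
\[
A\le2(A-x_S)\le2(\Sigma_2+S\Sigma_1).
\]
This proves the claim.

Since $x_0\le A$, inequality \eqref{eq:capbound} yields $\capa(\rho)\le67S\Sigma$. Therefore $\dem(g)\le(1-\frac1{67S})\capa(g)$, and Lemma~\ref{lem:basic}(2) gives $\gamma_K>1+\frac1{67S}\ge1+\epsilon$. Finally, the right side of \eqref{eq:Ksmall} is at least $2^Sn^{1-1/S}/96$.
\end{proof}

When $\epsilon^2\log n$ is small, the factor $2^{1/(134\epsilon)}$ absorbs the losses in Theorem~\ref{thm:lower}, and the two theorems match.

\begin{corollary}
There is an absolute constant $c_0>0$ such that $\kappa(n,\epsilon)=n\,2^{\Theta(1/\epsilon)}$ whenever $1/n\le\epsilon\le c_0/\sqrt{\log n}$.
\end{corollary}

\subsection{Directed Networks}\label{sec:dir}

In directed networks, the loss described after Theorem~\ref{thm:main} cannot be avoided.

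\begin{theorem}\label{thm:dir}
For every fixed $\epsilon>0$ we have $\vec\kappa(n,\epsilon)=n^{1+1/\epsilon+o(1)}$ as $n\to\infty$. The lower bound holds for acyclic networks whose multicast sessions share one source.
\end{theorem}

We need several partitions of one set such that no small subset is nearly a union of parts in many of them. They come from random shifts, as in the random Cayley graphs of \citet{AlR}.

\begin{lemma}\label{lem:maps}
Fix $h\ge1$ and put $\eta=(h+1)^{-2}$. For every sufficiently large $q$ there are a set $X$ of size $q^{h+1}$ and surjections $\pi_i:X\to\Z_q^i$, $0\le i\le h$, each with fibres of equal size, that have the following property. If $|U|\le\eta|X|$ and $U^{(i)}$ is the union of the fibres of $\pi_i$ contained in $U$, then $\sum_i|U^{(i)}|\le2|U|$.
\end{lemma}

\begin{proof}
Let $X=\Z_q^h\times\{1,\dots,q\}$, and choose independent uniform $s_{i,t}\in\Z_q^h$. By Hoeffding's inequality and a union bound, for large $q$ there is a choice with
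\[
\Bigl|\frac1q\sum_{t=1}^q\chi(s_{i,t}-s_{i',t})\Bigr|\le\eta
\]
for all $i\ne i'$ and all nontrivial characters $\chi$ of $\Z_q^h$. Let $\pi_i(a,t)$ consist of the first $i$ coordinates of $a+s_{i,t}$.

We have $U^{(i)}=\{(a,t):a+s_{i,t}\in A_i\}$ for a set $A_i\subseteq\Z_q^h$ of density $\alpha_i\le|U|/|X|$. Expand the indicators of $A_i$ and $A_{i'}$ in characters. By Cauchy--Schwarz and Parseval,
\[
|U^{(i)}\cap U^{(i')}|\le\bigl(\alpha_i\alpha_{i'}+\eta\sqrt{\alpha_i\alpha_{i'}}\bigr)|X|\le2\eta|U| .
\]
Hence $\sum_i|U^{(i)}|\le|U|+\binom{h+1}2\,2\eta|U|\le2|U|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
\emph{Upper bound.} This is the standard scaling argument. Let $g_s=\min\{K,\lfloor f/s\rfloor\}$. Then
\[
\int_0^\infty g_s\,ds=f\sum_{k=1}^K\frac1k\le(1+\ln K)f .
\]
A tree has at most $n-1$ edges. So for $1\le k\le K$ we have $\ell_{g_s}(M)\ge k$ whenever $s\le\ell_f(M)/(k+n-1)$, and therefore
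\[
\int_0^\infty\ell_{g_s}(M)\,ds\ge\ell_f(M)\ln(1+K/n).
\]
By Lemma~\ref{lem:basic}(1), $\gamma_K\le(1+\ln K)/\ln(1+K/n)$. This is at most $1+\epsilon$ once $K\ge\exp(1/\epsilon)\,n^{1+1/\epsilon}$.

\emph{Lower bound.} Fix $c$ with $1<c<1+1/\epsilon$, so that $c/(c-1)>1+\epsilon$. We show that $K\le n^c$ is insufficient for large $n$. Fix a large integer $k$, and put
\[
h=k^2,\qquad J=kh,\qquad\Lambda=\lceil c(h+2)\rceil,\qquad q=\lceil n^{1/(h+2)}\rceil .
\]
Then $K\le q^\Lambda$. Take $X$, $\eta$ and $\pi_i$ from Lemma~\ref{lem:maps}.

For $0\le j\le J$ and $x\in X$, join the source to a new vertex $(j,x)$ by an edge of capacity $q^{-j}/|X|$. These edges form \emph{class $j$}. For each $j$ with $h\le j\le J$ we create a session $M_j$ of rate $q^{-j}$ as follows. Take a new copy of the tree of words of length at most $h$ over $\Z_q$, directed away from the empty word. Its leaves are the destinations. For $0\le i\le h$ and $x\in X$, add an edge from $(j-i,x)$ to the word $\pi_i(x)$ of this copy. Call all edges outside the classes \emph{free}. The network has $O_k(q^{h+1})$ vertices and edges, which is at most $n$ for large $n$.

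Let $f$ equal $q^j$ on class $j$ and $0$ on the free edges. An edge of class $j-i$ costs $q^{j-i}$ and reaches a fraction $q^{-i}$ of the destinations of $M_j$. Thus $\ell_f(M_j)\ge q^j$, and
\begin{equation}\label{eq:dirf}
\frac{\dem(f)}{\capa(f)}\ge\frac{J-h+1}{J+1}\ge1-\frac1k .
\end{equation}

Put $m=\Lambda-h+k$. We claim that every $K$-bounded $g$ satisfies
\begin{equation}\label{eq:dirg}
\dem(g)\le\Bigl(\frac2k+\frac2{\eta q}+\frac m{m+h}\Bigr)\capa(g).
\end{equation}
Give the free edges a capacity so large that this holds whenever $g$ is positive on one of them. For any other $g$, write $g(j,x)$ for its value on the edge into $(j,x)$. With $x$ uniform in $X$, define
\begin{gather*}
a_j=q^{-j}\ell_g(M_j),\qquad b_j=q^{-j}\,\E\,g(j,x),\\
b_j^{(i)}=q^{-j}\,\E\min\{g(j,x'):\pi_i(x')=\pi_i(x)\}.
\end{gather*}
Then $\dem(g)=\sum_ja_j$ and $B:=\capa(g)=\sum_jb_j$. Reaching every word of length $i$ through its cheapest edge of class $j-i$ shows that
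\begin{equation}\label{eq:options}
a_j\le b^{(i)}_{j-i}\le b_{j-i}\qquad(0\le i\le h).
\end{equation}
Call a class \emph{sparse} if $g$ is positive on at most a fraction $\eta$ of it. For a sparse class, Lemma~\ref{lem:maps} applied to the sets $\{x:g(j,x)\ge t\}$, $t=1,\dots,K$, gives $\sum_ib_j^{(i)}\le2b_j$. We divide the sessions into three groups.

First take the sessions $M_j$ for which the $k$ classes $j-h,\dots,j-h+k-1$ are all sparse. Averaging \eqref{eq:options} over these classes shows that this group contributes at most $2B/k$. If all classes are sparse, we are done. Otherwise let $j_0$ be the lowest class that is not sparse. By integrality $B\ge\eta q^{-j_0}$, and every remaining session has $j>j_0+h-k$.

Next take the remaining sessions with $j>j_0+\Lambda$. Since $a_j\le b_j\le q^{\Lambda-j}$, they contribute at most $2q^{-j_0-1}\le2B/(\eta q)$.

At most $m$ sessions are left. Suppose that $m'\ge1$ of them have $a_j>\theta$. By \eqref{eq:options}, at least $m'+h$ classes have $b_j>\theta$. Since $m'/(m'+h)\le m/(m+h)$, integration over $\theta>0$ shows that this group contributes at most $mB/(m+h)$. This proves \eqref{eq:dirg}.

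As $k\to\infty$, the ratio $m/(m+h)$ tends to $(c-1)/c$. So for a sufficiently large $k$ and all large $n$, inequalities \eqref{eq:dirf} and \eqref{eq:dirg} and Lemma~\ref{lem:basic}(2) give $\gamma_K>1+\epsilon$.
\end{proof}

\section{On Descriptions with Sublinear Distances}

We return to undirected networks and determine the order of the loss for smaller powers of $n$.

\begin{theorem}\label{thm:sub}
There are absolute constants $c_1,c_2>0$ with the following property. Fix $0<c\le1$, let $n$ be sufficiently large in terms of $c$, and put $K=\lfloor n^c\rfloor$. Then every undirected network with at most $n$ vertices has $\gamma_K\le c_2/c$, and some such network with only unicast sessions has $\gamma_K\ge c_1/c$.
\end{theorem}

\subsection{The Upper Bound}

This half is a routine application of the following result of \citet{FRT}. For a metric $d$ on at most $n$ points there are random partitions $\Pi_i$, $i\in\Z$, with parts of diameter at most $2^{i-2}$, such that for all $u,v$
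\[
\sum_i2^i\,\Pr[\Pi_i\text{ separates }u,v]=O(\log n)\,d(u,v).
\]

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sub}]
We may treat the components of $G$ separately. Let $f$ be strictly positive and $d=d_f$. Choose a representative in each part of $\Pi_i$, and let $v^i$ be the representative for $v$. Define a pseudometric on $V$, and by restriction a $K$-bounded distance function, by
\[
g_i(u,v)=\min\{K,\lceil2^{-i}d(u^i,v^i)\rceil\}.
\]
The quantity $2^ig_i(u,v)$ is at most $\min\{K2^i,d(u,v)+2^{i+1}\}$, and it vanishes unless $\Pi_i$ separates $u$ and $v$. Splitting the sum at $2^i=d(u,v)/K$ and at $2^i=d(u,v)$, we get $\E\sum_i2^ig_i\le O(\log K+\log n)f$ on every edge.

Fix a session $M$. For a pseudometric $\rho$, let $N_\rho(x)$ count the components of the graph on the terminals that joins the pairs with $\rho\le x$. A minimum spanning tree of the terminals has length $\mst(\rho)=\int_0^\infty(N_\rho(x)-1)\,dx$. Recall that $\frac12\mst(d_g)\le\ell_g(M)\le\mst(d_g)$ for every $g$.

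If $2^{i-1}\le x<K2^i$, then $2^ig_i(u,v)\le x$ implies $d(u,v)\le2x$, so $N_{2^ig_i}(x)\ge N_d(2x)$. Each $x>0$ lies in at least $\log_2K$ of these ranges. Since $d_{g_i}\ge g_i$,
\[
\sum_i2^i\ell_{g_i}(M)\ge\frac12\sum_i\mst(2^ig_i)\ge\frac{\log_2K}4\mst(d)\ge\frac{\log_2K}4\,\ell_f(M).
\]
Lemma~\ref{lem:basic}(1) gives $\gamma_K=O(1+\log n/\log K)=O(1/c)$.
\end{proof}

\subsection{An Inequality in the Plane}

For the lower bound we use a grid version of the diamondfold spaces of \citet{LS}. Their analysis of cuts builds on the method of monotone sets of \citet{CK}. We must handle all pseudometrics with values in $\{0,\dots,2K\}$, which need not be combinations of cuts. We represent them by cuts locally, and we use Lemma~\ref{lem:ent} to limit the number of scales on which these cuts can have different directions.

We rely on the following dual form of the theorem of \citet{OS}; see \citet{HST}. Given a connected plane graph with nonnegative edge lengths, there are nonnegative weights on its cuts with two properties. The cuts containing an edge have total weight at most its length. The cuts separating two vertices of the outer face have total weight equal to their distance.

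Fix an integer $m\ge1$, and put
\begin{gather*}
Z_H=\tfrac1m\Z^2\cap[-H,H]^2,\qquad
\mathcal U=\{u\in\tfrac1m\Z^2:\|u\|_\infty=1\},\\
\mathcal V=\{(1,0),(0,1),(1,1)\}.
\end{gather*}
A \emph{chord} is a sequence $p_0,\dots,p_l$ of distinct rational points in order along a line. Its \emph{excess} under a pseudometric $\rho$ is $\sum_i\rho(p_{i-1},p_i)-\rho(p_0,p_l)$. Write $\spl(x,y,z)=\min\{\rho(x,y),\rho(y,z)\}$. Let $\per$ be the sum of $\rho$ over the four pairs of adjacent corners of $Q=[-2,2]^2$.

\begin{lemma}\label{lem:plane}
There are an absolute constant $C$ and an absolute integer $H\ge2$ such that the following holds. For every $m$ there is a finite family $\mathcal C$ of chords, whose points include $Z_{2H}$, such that every pseudometric $\rho$ on these points satisfies
\begin{multline*}
\frac1{m^2}\sum_{z\in Z_1}\min_{u\in\mathcal U}\rho(z-u,z+u)\\
\le C\Bigl(\frac1{m^2}\sum_{z\in Z_H}\sum_{v\in\mathcal V}\spl(z-Hv,z,z+Hv)+\frac{\per}m+X\Bigr),
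\end{multline*}
where $X$ is the total excess of the chords in $\mathcal C$.
\end{lemma}

\begin{proof}
The integer $H$ is chosen in Step 3, independently of $m$. Put $Y=Z_{2H}$. Take all lines through two points of $Y$, clip them to $[-3H,3H]^2$, and subdivide them at all intersection points. These are the chords. They form a connected plane graph in which the ends of every chord lie on the outer face.

\emph{Step 1: representation by lines.} We find finitely many weighted lines, all avoiding $Y$, such that for $x,y\in Y$ the weight of the lines separating $x$ and $y$ is within $2X$ of $\rho(x,y)$. This is a finite and approximate version of the Crofton-type representation of \citet{Alex}.

Give the edges their $\rho$-lengths and take the weighted cuts described above. Let $\rho^*(x,y)$ be the weight of the cuts separating $x$ and $y$. Consider a chord with ends $p,q$ and excess $X'$, and let $|xy|$ denote length along it. Both $\rho$ and $\rho^*$ are at most $|xy|$ on each pair $x,y$ of the chord, and both are at least $|pq|-X'$ on the pair $p,q$. By the triangle inequality, both lie in $[\,|xy|-X',|xy|\,]$ on each pair. Thus $|\rho-\rho^*|\le X$ on $Y$.

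The weighted number of crossings of this chord by cuts is at most $|pq|$, while the cuts separating its ends weigh at least $|pq|-X'$. So the cuts that cross it more than once weigh at most $X'$. Discard them, for every chord. This removes weight at most $X$.

For a remaining cut, a vertex lying on a chord between two vertices of one side belongs to that side. We claim that the two parts into which the cut divides $Y$ have disjoint convex hulls. If not, then either a segment spanned by one part meets a segment spanned by the other, or a point $z$ of one part lies in a nondegenerate triangle $abc$ spanned by the other. In the first case the segments, which may be degenerate, share a vertex of the plane graph, and this vertex is on both sides. In the second case the line $az$ meets the segment $bc$ in a vertex on the side of $a,b,c$, so $z$ is on that side too. Both are impossible. Hence each remaining cut that divides $Y$ can be replaced by a strictly separating line.

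Let $\mathcal L$ consist of those lines that meet $Q$. Denote their weights by $\lambda_\xi$ and their total weight by $\Lambda$. Each separates two adjacent corners of $Q$, so $\Lambda\le\per+8X$. Only lines of $\mathcal L$ can separate $z-u$ from $z+u$ when $z\in Z_1$ and $u\in\mathcal U$. So the lemma is immediate if $\Lambda=0$. Otherwise put
\[
\Theta=\frac1\Lambda\sum_{\xi,\xi'\in\mathcal L}\lambda_\xi\lambda_{\xi'}\sin\angle(\xi,\xi').
\]

\emph{Step 2: the left side is $O(\Theta+\Lambda/m+X)$.} Choose $\xi'\in\mathcal L$ with $\sum_\xi\lambda_\xi\sin\angle(\xi,\xi')\le\Theta$, and choose $u\in\mathcal U$ at angle $O(1/m)$ to $\xi'$. A line $\xi$ separates $z-u$ from $z+u$ only if $z$ is within distance $O(\sin\angle(\xi,\xi')+1/m)$ of $\xi$. There are $O(m^2\sin\angle(\xi,\xi')+m)$ such points in $Z_1$. Summing over $\xi$ and using Step 1 proves the estimate.

\emph{Step 3: a bound on $\Theta$.} Fix distinct $\xi,\xi'\in\mathcal L$, and put $\theta=\sin\angle(\xi,\xi')$. The directions in $\mathcal V$ are at least $\pi/4$ apart, so some $v\in\mathcal V$ makes an angle of at least $\pi/8$ with both lines. Complete $v$ to a basis of $\Z^2$ by a standard unit vector $v'$, and write points as $av'+bv$. The two lines are graphs of affine functions of $a$. Their coefficients are bounded by an absolute constant, and their slopes differ by at least $\theta/2$. So for at least $m/2$ of the values $a\in\{0,1/m,\dots,1\}$ the two functions differ by at least $\theta/8$.

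It follows that at least $m^2\theta/16-m$ points $z\in\frac1m\Z^2$ with $0\le a\le1$ lie strictly between the two lines. If $H$ is a large enough absolute constant, each such $z$ lies in $Z_H$, one of the lines separates it from $z-Hv$, and the other separates it from $z+Hv$.

Let $A^\pm(z,v)$ be the weight of the lines of $\mathcal L$ that separate $z$ from $z\pm Hv$. Summing the preceding count over unordered pairs of lines gives
\[
\sum_{z\in Z_H}\sum_{v\in\mathcal V}A^+(z,v)A^-(z,v)\ge\frac{m^2\Lambda\Theta}{32}-m\Lambda^2 .
\]
On the other hand, Step 1 gives
\[
A^+A^-\le\Lambda\min\{A^+,A^-\}\le\Lambda\bigl(\spl(z-Hv,z,z+Hv)+2X\bigr).
\]
Dividing by $m^2\Lambda$, we find $\Theta=O(m^{-2}\sum_{z,v}\spl+\Lambda/m+X)$. Together with Step 2 and $\Lambda\le\per+8X$, this proves the lemma.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sub}]
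Put $m=\lceil1/c\rceil$ and take $\mathcal C$ from Lemma~\ref{lem:plane}. Let $B$ be an even multiple of $m$ such that all points of all chords lie in $\frac1B\Z^2$. Put
\[
J=\lfloor\tfrac14\log_2n\rfloor,\qquad r_j=2^jB,\qquad\Gamma=(\Z/2r_J\Z)^2,\qquad W=2^J|\Gamma|=4B^28^J .
\]

\emph{The network.} For $1\le j\le J$, call $x\in\Gamma$ \emph{$j$-active} if both of its coordinates lie in $\{0,\dots,r_j-1\}$ modulo $2r_j$. For $\omega\in\{0,1\}^J$, the vertex $[x,\omega]$ records $x$ and those bits $\omega_j$ for which $x$ is $j$-active. Let $\omega^j$ be $\omega$ with bit $j$ changed, and let $e_1,e_2$ be the unit vectors. For each $(x,\omega)\in\Gamma\times\{0,1\}^J$ create
\begin{itemize}
\item edges of capacity $1/W$ from $[x,\omega]$ to $[x+e_1,\omega]$ and to $[x+e_2,\omega]$;
\item a unicast session of rate $1/(Wr_j)$ from $[x,\omega]$ to $[x,\omega^j]$, for each $j$ such that $x$ is $j$-active.
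\end{itemize}
Merge parallel edges by adding their capacities, and add an apex. There are at most $W+1\le n$ vertices when $n$ is large.

Let $f=1$ on the grid edges, so that $\capa(f)=2$. A path of grid edges from $[x,\omega]$ to $[x,\omega^j]$ must visit a position that is not $j$-active. At least a sixteenth of all $x$ are at distance at least $r_j/4$ from every such position. Hence
\begin{equation}\label{eq:subf}
\dem(f)\ge J/32 .
\end{equation}

Now let $g$ be $K$-bounded. Each $\rho_\omega(x,y)=d_g([x,\omega],[y,\omega])$ is a periodic pseudometric on $\Z^2$ with values in $\{0,\dots,2K\}$. Expectations below are over uniform $(x,\omega)$, and $\ex$ and $\spl$ refer to $\rho_\omega$. Define
\[
a(v)=\E\,\rho_\omega(x,x+v),\qquad b(v)=\E\,\psi_{4K}(\rho_\omega(x,x+v)),
\]
and put $A=a(e_1)+a(e_2)\le\capa(g)$. The function $a$ is even and subadditive, so $a(v)\le\|v\|_1A$. By Lemma~\ref{lem:ent}, $0\le b(v)\le\log_2(12K)\,a(v)$.

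\emph{Summing the excess over scales.} Let $p_0,\dots,p_l$ be any chord in $\frac1B\Z^2$. Write $Bp_i=Bp_0+k_iv$ with $v\in\Z^2$ and integers $0=k_0<\dots<k_l\le2^h$. By subadditivity, the chord $(x+r_jp_i)_i$ has expected excess at most
\[
k_l\,a(2^jv)-a(k_l2^jv)\le2^ha(2^jv)-a(2^{j+h}v).
\]
After division by $r_j$, the right side equals $(2^h/B)(\alpha_j-\alpha_{j+h})$, where $\alpha_j=2^{-j}a(2^jv)\in[0,\|v\|_1A]$. Thus
\begin{equation}\label{eq:exsum}
\sum_{j=1}^J\frac1{r_j}\,\E\bigl[\text{excess of }(x+r_jp_i)_i\bigr]\le\frac{h2^h\|v\|_1}B\,A .
\end{equation}
The coefficient of $A$ does not depend on $J$ or $K$.

\emph{Summing $\spl$ over scales.} For $v\in\mathcal V$, Lemma~\ref{lem:ent} gives
\begin{align}
\sum_{j=1}^J\frac1{r_j}\,\E\spl(x-Hr_jv,\,x,\,x+Hr_jv)
&\le\sum_{j=1}^J\Bigl(\frac{b(Hr_jv)}{r_j}-\frac{b(Hr_{j+1}v)}{r_{j+1}}\Bigr)\nonumber\\
&\le2H\log_2(12K)\,A .\label{eq:spsum}
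\end{align}

\emph{Bounding the sessions.} If $x$ is $j$-active and $u\in\mathcal U$, then neither of the points $x^\pm=x\pm r_ju$ is $j$-active. So $[x^\pm,\omega]=[x^\pm,\omega^j]$. Average the triangle inequalities through these two vertices. This shows that $d_g([x,\omega],[x,\omega^j])$ is at most $\rho_\omega(x^-,x^+)$ plus the mean of the excesses of $(x^-,x,x^+)$ under $\rho_\omega$ and $\rho_{\omega^j}$. Therefore
\[
\dem(g)\le\sum_{j=1}^J\frac1{r_j}\,\E\Bigl[\min_{u\in\mathcal U}\rho_\omega(x-r_ju,x+r_ju)+\sum_{u\in\mathcal U}\ex(x-r_ju,\,x,\,x+r_ju)\Bigr].
\]
To bound the first term, apply Lemma~\ref{lem:plane} to the pseudometric $(p,p')\mapsto\rho_\omega(x+r_jp,x+r_jp')$ and take expectations. The distribution of $x$ is invariant under translations, and we have $|Z_1|\ge m^2$, $|Z_H|=O(m^2)$ and $\E\per\le8r_jA$. Now use \eqref{eq:spsum}, and use \eqref{eq:exsum} for the chords in $\mathcal C$ and the chords $(-u,0,u)$. We obtain
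\[
\dem(g)\le\Bigl(C'\log_2(12K)+\frac{C'J}m+C_m\Bigr)A,
\]
where $C'$ is absolute and $C_m$ depends only on $m$. For $n$ large in terms of $c$, the factor in parentheses is at most an absolute constant times $cJ$. Since $A\le\capa(g)$, inequality \eqref{eq:subf} and Lemma~\ref{lem:basic}(2) give $\gamma_K\ge c_1/c$.
\end{proof}

\end{document}
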